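# Compactly generated improvement sets satisfying Assumption (Q) in Banach lattices, with applications in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Assumption (Q) of Xia, Zhang and Zhao requires a convex improvement set $E$ to satisfy $\operatorname{qi}E\subset E+\operatorname{qi}K$. We ask which sets $E=A+K$ have this property, where $A$ is norm compact and convex and $K$ is the positive cone of a Banach lattice with $\operatorname{qi}K\ne\emptyset$. The answer depends on the intersection $J$ of the principal ideals of all quasi interior points. Under (Q), any two minimal points of $A$ differ by an element of $\operatorname{cl}J$. If $A$ is finite dimensional or $J$ is closed, (Q) holds exactly when all these differences lie in $J$. Thus in $L^p[0,1]$, $1\le p<\infty$, only the translates of $K$ qualify. If the lattice is separable and $J$ is not closed, as in $l^p$, the sets $A$ that qualify form a complete coanalytic family. We apply these results to the linear scalarization of convex problems with a compact image.

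**Keywords** Improvement sets · Quasi interior · Banach lattices · Scalarization · Coanalytic sets

## 1 Introduction

Improvement sets were introduced by Chicco et al. [1] and carried over to locally convex spaces by Gutiérrez et al. [2]. They allow exact and approximate efficiency to be treated together. When the ordering cone $K$ has interior points, Zhao and Yang [3] showed that $\operatorname{int}E=E+\operatorname{int}K$ for every improvement set $E$.

The positive cones of $l^p$ and $L^p[0,1]$, $1\le p<\infty$, have no interior points, and the usual substitute is the quasi interior [4,5]. Borwein and Goebel [6] asked whether the quasi relative interior is additive, and Grad and Pop [7] conjectured a sum rule for the quasi interior. Zălinescu [8] refuted both rules with one example. Xia et al. [9] therefore imposed the inclusion $\operatorname{qi}E\subset E+\operatorname{qi}K$ as a hypothesis, called Assumption (Q), in their alternative and scalarization theorems. Gutiérrez [10] later obtained optimality conditions of this kind under weaker assumptions. A related phenomenon, optimal allocations without supporting prices, is known from equilibrium theory in vector lattices; see Mas-Colell [11].

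The counterexamples in [8,9] use the nonclosed cone $l^1_+\subset l^2$. On the other hand, each positive example in [9, Remark 4.2] has a translate of the cone as its closure. This raises a question which, to our knowledge, has not been studied: *for the standard closed cones, which improvement sets satisfy Assumption (Q)?*

In this paper we treat the sets $A+K$, where $A$ is compact and convex and $K$ is the positive cone of a Banach lattice with $\operatorname{qi}K\neq\emptyset$. Let $J$ consist of the vectors whose modulus is dominated by a multiple of every quasi interior point. Section 3 shows that, given a compact set, some quasi interior point has a principal ideal meeting that set only inside $\operatorname{cl}J$. Section 4 derives a necessary condition for (Q), and characterizes (Q) when $A$ is finite dimensional or $J$ is closed. It also shows that no Borel characterization exists when the lattice is separable and $J$ is not closed. Section 5 gives the consequences for weak $E$-efficient solutions.

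## 2 Preliminaries

Throughout, $Y\ne\{0\}$ is a real Banach lattice with positive cone $K$, and $K^+$ is the cone of positive functionals in $Y^*$. Compactness in $Y$ refers to the norm. The principal ideal of $w\in K$ is
$$Y_w=\{y\in Y: |y|\le\lambda w\text{ for some }\lambda>0\}.$$

For a convex set $C$, put $\operatorname{qi}C=\{y\in C:\operatorname{cl}\operatorname{cone}(C-y)=Y\}$. We say that $f\in Y^*$ *supports* $C$ at $y\in C$ if $f(y)=\min f(C)$. By the Hahn–Banach theorem, $y\in\operatorname{qi}C$ if and only if no nonzero functional supports $C$ at $y$. If $C+K=C$, every supporting functional lies in $K^+$.

We assume $\operatorname{qi}K\neq\emptyset$ and fix $u\in\operatorname{qi}K$ with $\|u\|=1$.

**Definition 2.1** [1,2,9] A nonempty set $E$ is an *improvement set* if $0\notin E$ and $E+K=E$. A convex set $E=E+K$ satisfies *Assumption (Q)* if $\operatorname{qi}E\subset E+\operatorname{qi}K$.

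Let $\mathcal C(Y)$ be the family of nonempty compact convex subsets of $Y$, with the Hausdorff metric. For $A\in\mathcal C(Y)$, the set $E=A+K$ is closed and convex, and $E+\operatorname{qi}K=A+\operatorname{qi}K$. A suitable translate of $E$ is an improvement set, and (Q) is translation invariant, so we disregard the position of the origin.

Let $\operatorname{Min}A$ be the set of minimal points of $A$. By Zorn's lemma, each point of a compact set dominates a minimal point of that set. Hence $E=\operatorname{Min}A+K$, and the set of *trade-offs*
$$\Delta(A)=\operatorname{Min}A-\operatorname{Min}A$$
depends only on $E$.

**Lemma 2.1** [12, Theorem II.6.3] *For $w\in K$ the following are equivalent:*

(i) *$w\in\operatorname{qi}K$;*

(ii) *$f(w)>0$ for all $f\in K^+\setminus\{0\}$;*

(iii) *$k\wedge nw\to k$ for every $k\in K$.*

**Remark 2.1** Let $w\in\operatorname{qi}K$ and $k\in K$. Since $k\wedge nw\le n(k\wedge w)$, the vectors $k$ and $k\wedge w$ belong to the same closed ideals and are annihilated by the same positive functionals. In particular, $k\wedge w=0$ implies $k=0$.

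**Definition 2.2** We denote by $J$ the ideal $\bigcap_{w\in\operatorname{qi}K}Y_w$.

**Example 2.1** Let $Y=L^p$ over a $\sigma$-finite measure space, $1\le p<\infty$. Then $\operatorname{qi}K$ consists of the almost everywhere positive functions. If $\{y\ne0\}$ contains disjoint nonnull sets $B_1,B_2,\dots$, put $w=|y|/n$ on $B_n$ and $w=u$ elsewhere. Then $w\in\operatorname{qi}K$ and $y\notin Y_w$. Hence $J$ consists of the functions carried by finitely many atoms. So $J=\{0\}$ in $L^p[0,1]$, and $J$ is the space of finitely supported sequences in $l^p$.

Similarly, in $C_0(\mathbb R)$ the ideal $J$ consists of the compactly supported functions. Thus $J$ is a lattice analogue of Pedersen's ideal [13]. If $\operatorname{int}K\ne\emptyset$, then $J=Y$.

By the Kakutani–Krein theorem [12, Sect. II.7], we identify the dense ideal $Y_u$, as a vector lattice, with $C(\Omega)$, where $\Omega$ is compact Hausdorff and $u=1$. The symbol $\|\cdot\|$ always denotes the norm of $Y$.

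Let $\mathcal M$ be the set of positive Radon measures $\nu$ on $\Omega$ with $\int|y|\,d\nu\le\|y\|$ for all $y\in C(\Omega)$. This set is convex and contains all positive minorants of its members, and its members have mass at most $1$. Define the *capacity* of a Borel set by
$$\phi(B)=\sup_{\nu\in\mathcal M}\nu(B).$$
It is monotone and subadditive. We need the following standard duality.

**Lemma 2.2** *If $B\subset\Omega$ is closed, then $\phi(B)=\inf\{\|e\|:e\in C(\Omega)_+,\ e\ge1\text{ on }B\}$.*

*Proof* Let $D$ be the set of admissible functions $e$, and let $\alpha$ be the infimum. Clearly $\phi(B)\le\alpha$. If $\alpha>0$, separating $D$ from the open ball of radius $\alpha$ gives $f\in Y^*$ with $\|f\|=1$ and $f\ge\alpha$ on $D$. Since $D+C(\Omega)_+\subset D$, the restriction of $f$ to $C(\Omega)$ is a measure $\nu\in\mathcal M$. By regularity, $\nu(B)=\inf f(D)\ge\alpha$. □

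For $\delta>0$ put
$$O_\delta=\{\omega\in\Omega:\phi(\{\omega\})<\delta\},\qquad J_\delta=\{y\in C(\Omega):y=0\text{ on }O_\delta\}.$$
If $\omega\in O_\delta$, Lemma 2.2 gives $e\in C(\Omega)_+$ with $e(\omega)>1$ and $\|e\|<\delta$. Then $\{e>1\}$ is a neighbourhood of $\omega$ of capacity less than $\delta$. In particular, $O_\delta$ is open. Moreover,
$$|y(\omega)|\,\phi(\{\omega\})\le\|y\|\qquad(y\in C(\Omega),\ \omega\in\Omega).\tag{1}$$
Hence, for $\omega\notin O_\delta$, evaluation at $\omega$ extends to a lattice homomorphism $\hat\omega\in K^+$ of norm at most $1/\delta$. By (1), the norm of $Y$ is equivalent on $J_\delta$ to the supremum norm, so $J_\delta$ is a closed ideal of $Y$.

## 3 Compact sets and quasi interior points

This section constructs a quasi interior point whose principal ideal avoids a given compact set disjoint from $\operatorname{cl}J$.

Let $H$ be a compact subset of the order interval $[0,u]$. We say that $B\subset\Omega$ *detects* $H$ if no $h\in H$ vanishes identically on $B$. Put
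$$\gamma(H)=\inf\{\phi(B):B\text{ is closed and detects }H\},$$
with $\inf\emptyset=\infty$. Then $\gamma(H\cup H')\le\gamma(H)+\gamma(H')$.

**Lemma 3.1** *Let $H_1\subset H_2\subset\dots$ be nonempty compact subsets of $[0,u]$ with $\gamma(H_n)=0$ for all $n$. Then some $w\in\operatorname{qi}K$ satisfies $H_n\cap Y_w=\emptyset$ for all $n$.*

*Proof* By Lemma 2.2, there are $e_n\in C(\Omega)_+$ such that $\|e_n\|\le2^{-n}$ and $\{e_n>1\}$ detects $H_n$. By compactness,
$$\alpha_n=\min_{h\in H_n}\|h\wedge(e_n-u)^+\|>0.$$
Put
$$v_m=\Big(u-\sum_{n\ge m}e_n\Big)^+,\qquad \varepsilon_m=2^{-m}\min_{n\le m}\alpha_n,\qquad w=\sum_m\varepsilon_mv_m.$$
Since $v_m\to u$, a positive functional that vanishes at $w$ also vanishes at $u$. Hence $w\in\operatorname{qi}K$.

Suppose that $h\in H_n\cap Y_w$. Increasing $n$, we may assume $h\le nw$. For $m\le n$ we have $v_m\le(u-e_n)^+$, so $v_m$ is disjoint from $(e_n-u)^+$. Therefore
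$$\|h\wedge(e_n-u)^+\|\le n\sum_{m>n}\varepsilon_m\le n2^{-n}\alpha_n<\alpha_n,$$
a contradiction. □

**Lemma 3.2** $J=\bigcup_{\delta>0}J_\delta$.

*Proof* Both sides are ideals contained in $C(\Omega)$, so it suffices to consider $y\in[0,u]$. If $y$ lies in no $J_\delta$, then singletons of arbitrarily small capacity detect $\{y\}$. By Lemma 3.1, $y\notin J$.

Conversely, let $y\in J_\delta$ and $w\in\operatorname{qi}K$. Choose $n$ with $\|u-u\wedge nw\|<\delta/2$. By (1), $u\wedge nw\ge1/2$ outside $O_\delta$. Hence $y\le2nw$. □

The next lemma selects a set of small capacity which carries a measure with prescribed proportions. It is modelled on Lozanovskii's factorization theorem [14], with sets in place of functions.

**Lemma 3.3** *Let $g\in\mathcal M$, $0<\delta\le1$ and $\eta>0$. Let $U_1,\dots,U_L$ be disjoint sets, each a finite union of Borel sets of capacity less than $\eta$. Then there are a closed set $B\subset\bigcup_lU_l$ and a measure $\nu\in\mathcal M$ carried by $B$ such that*
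$$\phi(B)\le\delta+L\eta,\qquad \nu(U_l)=\frac\delta4\,g(U_l)\quad(l=1,\dots,L).$$

*Proof* Partition each $U_l$ into Borel sets $P_{l,1},\dots,P_{l,n}$ of capacity less than $\eta$, allowing empty sets. Let $D\subset\mathbb R^{L\times n}$ be the closure of $\{(\nu(P_{l,i}))_{l,i}:\nu\in\mathcal M\}$. It is compact and convex. For $s\in[0,n]^L$ and $m\in D$ put
$$b_{l,i}(s)=\min\{1,(s_l-i+1)^+\},\qquad q_l(s,m)=\sum_ib_{l,i}(s)\,m_{l,i}.$$
Assign to $(s,m)$ all pairs $(s',m')$ such that

- $s'_l$ is the point of $[0,n]$ nearest to $s_l+\delta g(U_l)-q_l(s,m)$, for each $l$;
- $m'$ maximizes $\sum_lq_l(s,\cdot)$ on $D$.

This correspondence on $[0,n]^L\times D$ has a closed graph and nonempty convex values. By Kakutani's theorem [15], it has a fixed point $(s,m)$. Noting that $q_l(s,m)=0$ when $s_l=0$, we obtain
$$q_l(s,m)\le\delta g(U_l)\ \text{ for all }l,\quad\text{with equality if }s_l<n.\tag{2}$$

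Let $B_0$ be the union of the sets $P_{l,i}$ with $b_{l,i}(s)>0$. By (2) and the maximality of $m$, we have $\sum_lq_l(s,m')\le\delta$ for all $m'\in D$. For each $l$, at most one $i$ satisfies $0<b_{l,i}(s)<1$. Hence $\phi(B_0)\le\delta+L\eta$.

Choose $\nu_0\in\mathcal M$ with $\nu_0(P_{l,i})\ge\frac23m_{l,i}$ for all $l,i$, and put $\nu_1=(\nu_0+g)/2\in\mathcal M$. Then
$$\nu_1(B_0\cap U_l)\ge\delta g(U_l)/3.$$
This follows from (2) if $s_l<n$, and from $U_l\subset B_0$ if $s_l=n$. By regularity, there are compact sets $B_l\subset B_0\cap U_l$, $1\le l\le L$, with $\nu_1(B_l)\ge\delta g(U_l)/4$. Take $B=B_1\cup\dots\cup B_L$ and $\nu=\sum_{l=1}^L\lambda_l\,\nu_1|_{B_l}$ with suitable $\lambda_l\in[0,1]$. □

**Theorem 3.1** *For every $\sigma$-compact set $H\subset Y$ there is $w\in\operatorname{qi}K$ such that $H\cap Y_w\subset\operatorname{cl}J$.*

*Proof* We first show that each $h\in[0,u]\setminus\operatorname{cl}J$ is the centre of a closed ball $N$ of positive radius such that $\gamma(H')=0$ for every compact $H'\subset N\cap[0,u]$. Put
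$$d=\operatorname{dist}(h,J),\qquad G=\{h>d/3\}\subset\Omega,\qquad\theta=\inf_{\eta>0}\phi(G\cap O_\eta).$$

*Case 1: $\theta=0$.* Let $N$ have radius $d/3$, and fix $\eta>0$. Suppose that some $h'\in H'$ vanishes on $G\cap O_\eta$. Then $j=(h\wedge h'-\frac d3u)^+$ lies in $J_\eta\subset J$, and
$$0\le h-j\le|h-h'|+\tfrac d3u.$$
This gives $\|h-j\|\le2d/3$, which is impossible.

Thus for each $h'\in H'$ there is $e\in C(\Omega)_+$ whose closed support lies in $G\cap O_\eta$ and which satisfies $h'\wedge e\ne0$. The last condition is norm open in $h'$, so finitely many functions $e$ serve all of $H'$. The union of their supports is closed and detects $H'$. Hence $\gamma(H')\le\phi(G\cap O_\eta)$ for every $\eta$, and $\gamma(H')=0$.

*Case 2: $\theta>0$.* Let $N$ have radius $\kappa=d\theta/24$, and fix $\delta\in(0,1]$. Choose a finite $\delta\kappa/4$-net $\{h_i\}$ in $H'$. Partition $\Omega$ into nonempty Borel sets $W_1,\dots,W_L$ on which each $h_i$ oscillates by at most $\kappa$.

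Put $\eta=\delta/L$. Choose $g\in\mathcal M$ and a compact set $C\subset G\cap O_\eta$ with $g(C)>\theta/2$. Then $\int_Ch\,dg\ge4\kappa$, so $\int_Ch_i\,dg\ge3\kappa$ for all $i$.

Finitely many open sets of capacity less than $\eta$ cover $C$, so Lemma 3.3 applies to $U_l=W_l\cap C$. It yields a closed set $B$ with $\phi(B)\le2\delta$ and a measure $\nu\in\mathcal M$ carried by $B$ such that
$$\int h_i\,d\nu\ge\frac\delta4\sum_lg(U_l)\inf_{W_l}h_i\ge\frac\delta4\Big(\int_Ch_i\,dg-\kappa\Big)\ge\frac{\delta\kappa}2.$$
Consequently $\int h'\,d\nu\ge\delta\kappa/4>0$ for every $h'\in H'$, so $B$ detects $H'$. Since $\delta$ was arbitrary, $\gamma(H')=0$.

By subadditivity, $\gamma$ vanishes on every compact subset of $[0,u]\setminus\operatorname{cl}J$. The set $\{|y|\wedge u:y\in H\}\setminus\operatorname{cl}J$ is $\sigma$-compact, so by Lemma 3.1 it is disjoint from $Y_w$ for some $w\in\operatorname{qi}K$. If $y\in H\cap Y_w$, it follows that $|y|\wedge u\in\operatorname{cl}J$. By Remark 2.1, $y\in\operatorname{cl}J$. □

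## 4 Characterizations of Assumption (Q)

We begin with two lemmas. The first gives the necessary conditions for (Q), and the second is used for sufficiency.

**Lemma 4.1** *Let $A\in\mathcal C(Y)$, and let $E=A+K$ satisfy (Q). Suppose that a nonempty closed set $A_0\subset A$ and a point $w\in\operatorname{qi}K$ satisfy*
$$c\in A_0,\quad c'\in A,\quad c'\le c+w\quad\Longrightarrow\quad c'\in A_0.\tag{3}$$
*Then $E=A_0+K$. In particular, $\operatorname{Min}A\subset A_0$.*

*Proof* Suppose that some $b\in E$ lies outside the closed set $A_0+K$. For small $\varepsilon>0$, so does $y=b+\varepsilon u$. By Lemma 2.1, $y+K\subset\operatorname{qi}E$. Let $x=y\vee c$, with $c\in A_0$, be a minimal point of the compact set $\{y\vee a:a\in A_0\}$. Then $x\in\operatorname{qi}E$ and $x\ne y$.

Put $k=x-c\in K$ and $x'=c+k\wedge w$. If $f$ supports $E$ at $x'$, then $f(k\wedge w)=0$. By Remark 2.1, $f(k)=0$, so $f$ supports $E$ at $x$ and must be zero. Thus $x'\in\operatorname{qi}E$.

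By (Q), $x'=c'+k'$ with $c'\in A$ and $k'\in\operatorname{qi}K$. Since $c'\le c+w$, condition (3) gives $c'\in A_0$. Also $c'\le x-k'$, so
$$y\vee c'\le y\vee(x-k')=x-(x-y)\wedge k'.$$
By Remark 2.1, $(x-y)\wedge k'$ is a nonzero positive vector. This contradicts the minimality of $x$. □

For $x,c\in Y$ and $\lambda>0$ put $R(x,c,\lambda)=\|(u-\lambda(x-c))^+\|$.

**Lemma 4.2** *Let $A\in\mathcal C(Y)$ and $x\in A+K$. Then*

(i) *$x\in\operatorname{qi}(A+K)$ if and only if $\inf\{R(x,c,\lambda):c\in A,\ \lambda>0\}=0$;*

(ii) *$x\in A+\operatorname{qi}K$ if and only if $\inf\{R(x,c,\lambda):c\in A,\ c\le x,\ \lambda>0\}=0$.*

*Proof* For $f\in K^+$ we have
$$f(u)\le\lambda f(x-c)+\|f\|\,R(x,c,\lambda).\tag{4}$$

(i) If $x\in\operatorname{qi}(A+K)$, there are $c_n\in A$, $k_n\in K$ and $\lambda_n>0$ with $\lambda_n(c_n+k_n-x)\to-u$. Then $R(x,c_n,\lambda_n)\to0$. Conversely, if the infimum is zero, (4) shows that every functional supporting $A+K$ at $x$ vanishes at $u$ and is therefore zero.

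(ii) Necessity follows from Lemma 2.1(iii). Conversely, suppose that $c_n\in A$, $c_n\le x$ and $R(x,c_n,\lambda_n)\to0$. Put $c=\sum_{n\ge1}2^{-n}c_n\in A$. If $f\in K^+$ vanishes at $x-c\in K$, it vanishes at every $x-c_n$, and (4) gives $f=0$. Hence $x-c\in\operatorname{qi}K$. □

**Theorem 4.1** *Let $A\in\mathcal C(Y)$ and $E=A+K$.*

(i) *If $E$ satisfies (Q), then $\Delta(A)\subset\operatorname{cl}J$.*

(ii) *If $A$ is finite dimensional or $J$ is closed, then $E$ satisfies (Q) if and only if $\Delta(A)\subset J$.*

*Proof* (i) Let $\pi$ be the quotient map onto the Banach lattice $Y/\operatorname{cl}J$. Choose a minimal point $z$ of the compact set $\pi(A)$, and put $A_0=A\cap\pi^{-1}(z)$. Let $w$ be given by Theorem 3.1 for the compact set $\{(c'-c)^+:c,c'\in A\}$.

Suppose that $c\in A_0$, $c'\in A$ and $c'\le c+w$. Then $(c'-c)^+\le w$, so $(c'-c)^+\in\operatorname{cl}J$. Hence $\pi(c')\le z$, and $c'\in A_0$ by minimality. Lemma 4.1 gives $\operatorname{Min}A\subset A_0$, which proves (i).

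(ii) *Necessity.* If $J$ is closed, use (i). If $A$ is finite dimensional, we may assume that it has the least dimension among the sets $A'\in\mathcal C(Y)$ with $A'+K=E$. We show that $V=\operatorname{span}(A-A)$ lies in $J$.

Otherwise $V\not\subset Y_w$ for some $w\in\operatorname{qi}K$. The convex cone $P=\{v\in V:v^+\in Y_w\}$ is then different from $V$. Since $\dim V<\infty$, some $\ell\in Y^*$ is nonzero on $V$ and nonpositive on $P$. The set $A_0$ of minimizers of $\ell$ on $A$ satisfies (3), because $c'\le c+w$ implies $c'-c\in P$. By Lemma 4.1, $E=A_0+K$. But $A_0\in\mathcal C(Y)$ and $\dim A_0<\dim A$, a contradiction.

*Sufficiency.* In both cases, the closed linear span $V$ of $\Delta(A)$ lies in $J$. By Lemma 3.2 and Baire's theorem, $V\subset J_\delta$ for some $\delta>0$. After a translation, $0\in\operatorname{Min}A$, so $\operatorname{Min}A\subset V$. Replacing $A$ by $A\cap V$ does not change $E$, so we may assume $A\subset J_\delta$.

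Let $x\in\operatorname{qi}E$, and choose $c_0\in A$ with $c_0\le x$. If $c\in A$ and $c\not\le x$, then
$$0\ne(c-x)^+\le|c-c_0|\in J_\delta.$$
Hence $\hat\omega(c-x)>0$ for some $\omega\notin O_\delta$. Applying (4) to $\hat\omega$ gives $R(x,c,\lambda)\ge\delta$ for all $\lambda>0$. Since the infimum in Lemma 4.2(i) is zero, so is the infimum in Lemma 4.2(ii). Thus $x\in A+\operatorname{qi}K$. □

**Corollary 4.1** *The translates of $K$ are the only sets $A+K$, $A\in\mathcal C(Y)$, satisfying (Q) if and only if $\dim J\le1$. This is the case in $L^p$, $1\le p<\infty$, over any nonatomic $\sigma$-finite measure.*

*Proof* If $\dim J\le1$, then $J$ is closed and totally ordered. Distinct minimal points are incomparable, so (Q) forces $\operatorname{Min}A$ to be a singleton.

If $\dim J\ge2$, the Archimedean vector lattice $J$ is not totally ordered, so it contains some $v\notin K\cup(-K)$. The set $\operatorname{conv}\{0,v\}+K$ satisfies (Q) by Theorem 4.1(ii), and it has more than one minimal point. The last assertion follows from Example 2.1. □

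**Remark 4.1** In Theorem 4.1(i), weak compactness of $A$ does not suffice, and the closure cannot be omitted. The next example shows both facts.

**Example 4.1** In $L^p[0,1]$, $1\le p<\infty$, let $A=\{y:0\le y\le1,\ \int y=1/2\}$. This set is weakly compact and convex, and all its points are minimal. With the continuous concave function $\psi(y)=\int\min\{y,1\}$, we have
$$E=A+K=K\cap\{\psi\ge1/2\}.$$
A point $y\in\operatorname{qi}E$ lies in the quasi interior of both sets on the right. So $y\in\operatorname{qi}K$ and $\psi(y)>1/2$. For small $\varepsilon>0$ it follows that $y=(1-\varepsilon)y+\varepsilon y\in E+\operatorname{qi}K$. Thus (Q) holds, although $J=\{0\}$.

The same argument applies in $l^p$ to the compact set $A=\{y:0\le y_n\le2^{-n},\ \sum_n2^{-n}y_n=1/6\}$. The difference of its minimal points $(2^{-n-1})_n$ and $(1/3,0,0,\dots)$ is not in $J$.

We now turn to infinite dimensional sets $A$ when $J$ is not closed. Put
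$$\mathcal Q(Y)=\{A\in\mathcal C(Y):A+K\text{ satisfies (Q)}\}.$$
If $Y$ is separable, then $\mathcal C(Y)$ is a Polish space.

Let $\Sigma$ be the set of finite sequences of positive integers, and write $t\preceq s$ if $t$ is an initial segment of $s$. A *tree* is a nonempty subset of $\Sigma$ closed under initial segments. It is *well-founded* if it has no infinite branch. Among all trees, with the topology of $\{0,1\}^\Sigma$, the well-founded ones form a complete coanalytic set [16, Sects. 27.A and 32.B]. We use the standard method of reducing this set continuously to the set under study.

**Theorem 4.2** *Let $Y$ be separable. If $J$ is closed, then $\mathcal Q(Y)$ is closed. Otherwise $\mathcal Q(Y)$ is complete coanalytic, and in particular it is not Borel.*

*Proof* Suppose that $J$ is closed and that $A_n\to A$ with $A_n\in\mathcal Q(Y)$. The set $A\cup\bigcup_nA_n$ is compact, so a subsequence of $(\operatorname{cl}\operatorname{Min}A_n)$ converges to a compact set $A'\subset A$. Passing to the limit and using Theorem 4.1, we get $A\subset A'+K$ and $A'-A'\subset J$. Hence $\Delta(A)\subset J$, and $A\in\mathcal Q(Y)$.

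From now on, suppose that $J$ is not closed.

*Step 1: $\mathcal Q(Y)$ is coanalytic.* Fix $\lambda,\varepsilon>0$. The pairs $(A,x)$ such that $R(x,c,\lambda)\le\varepsilon$ for some $c\in A$ form a closed set. This remains true if we also require $c\le x$. The relation $x\in A+K$ is closed as well. Using rational $\lambda$ and $\varepsilon$ in Lemma 4.2, we see that the relations $x\in\operatorname{qi}(A+K)$ and $x\in A+\operatorname{qi}K$ are Borel. So the complement of $\mathcal Q(Y)$ is the projection of a Borel set.

*Step 2: the reduction.* Let $\eta>0$. Since $J\ne J_\eta$, some $j\in J$ is nonzero at a point $\omega\in O_\eta$. By Lemma 3.2, $\omega\notin\operatorname{cl}O_\delta$ for some $\delta\in(0,\eta)$. Lemma 2.2 and Urysohn's lemma give $e\in[0,u]$ which satisfies $e(\omega)=1$ and $\|e\|<\eta$ and vanishes outside $O_\eta\setminus\operatorname{cl}O_\delta$. In particular, $e\in J$.

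Repeat this construction, each time with a new $\eta$ below half the previous $\delta$. We obtain pairwise disjoint functions $e_t\in J\cap[0,u]$ and points $\omega_t$, indexed by $t\in\Sigma\cup\{*\}$, such that
$$e_t(\omega_t)=1,\qquad\sum_t\|e_t\|<\infty.$$

Fix $\varepsilon_t>0$ with $\sum_{t\in\Sigma}\varepsilon_t=1$. The set $Z=\prod_{t\in\Sigma}[0,\varepsilon_t]$ is compact in $l^1(\Sigma)$. For a tree $T$ put
$$\rho_T(z)=\sup_{s\in T}\sum_{t\preceq s}z_t,\qquad c(r,z)=re_*-\sum_{t\in\Sigma}z_te_t,$$
$$A_T=\{c(r,z):z\in Z,\ \rho_T(z)\le r\le2\},\qquad E_T=A_T+K.$$
The function $\rho_T:Z\to[0,1]$ is convex, nondecreasing and $1$-Lipschitz. Hence $A_T\in\mathcal C(Y)$. If two trees $T,T'$ agree on a finite tree $\Sigma_0$, then $|\rho_T-\rho_{T'}|\le\sum_{t\in\Sigma\setminus\Sigma_0}\varepsilon_t$. So $T\mapsto A_T$ is continuous.

*Step 3: if $T$ is well-founded, then $E_T$ satisfies (Q).* The indicators of the sets $\{t:t\preceq s\}$, $s\in T$, form a compact subset of $\{0,1\}^\Sigma$. Indeed, any limit is the indicator of a nonempty chain in $T$ closed under initial segments, and such a chain is finite. Hence the supremum defining $\rho_T(z)$ is always attained.

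Let $x\in\operatorname{qi}E_T$. Among the points $c(r,z)\in A_T$ below $x$, choose one that maximizes $r-\sum_tz_t$. Put $k=x-c(r,z)\in K$. Call $t\in\Sigma$ *active* if $z_t>0$, and call $*$ active if $r<2$.

Let $t$ be active. By maximality, no positive multiple of $e_t$ lies below $k$. So $k\wedge u$ vanishes at some point $\omega$ of the closed support of $e_t$. By Lemma 3.2, $\hat\omega$ is defined. It vanishes at $k$ and, by disjointness, at every $e_s$ with $s\ne t$. Moreover $\hat\omega(e_t)>0$, since otherwise $\hat\omega$ would support $E_T$ at $x$. Rescaling gives $f_t\in K^+$ with
$$f_t(k)=0,\qquad f_t(e_t)=1,\qquad f_t(e_s)=0\quad(s\ne t).$$

If $z_t=\varepsilon_t$ for some $t$, then $f_t$ supports $E_T$ at $x$. If $r=\rho_T(z)$ and the supremum is attained at $s$, then the nonzero functional
$$f_*+\sum_{t\preceq s,\ z_t>0}f_t$$
is nonnegative on $E_T$ and vanishes at $x$. Both cases are impossible. Hence $z_t<\varepsilon_t$ for all $t$, and $r>\rho_T(z)$.

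We can therefore choose $c(r',z')\in A_T$ with $r'<r$ and $z'_t>z_t$ for all $t$. Then
$$x-c(r',z')=k+(r-r')e_*+\sum_{t\in\Sigma}(z'_t-z_t)e_t.$$
A positive functional that vanishes at this vector vanishes at $k$ and on $A_T$. It thus supports $E_T$ at $x$ and is zero. So $x-c(r',z')\in\operatorname{qi}K$.

*Step 4: if $T$ has an infinite branch $\beta\subset T$, then (Q) fails.* Put $z_t=\varepsilon_t/2$ for $t\in\beta$ and $z_t=0$ otherwise. Let
$$r=\rho_T(z)=\sum_{t\in\beta}z_t,\qquad c=c(r,z),\qquad k=\Big(u-e_*-\sum_{t\in\Sigma}e_t\Big)^+,\qquad x=c+k.$$
All the functionals $\hat\omega_t$ vanish at $k$. Suppose that $x-c(r',z')\in\operatorname{qi}K$ with $c(r',z')\in A_T$. Applying these functionals gives $r'<r$ and $z'\ge z$. This contradicts $r'\ge\rho_T(z')\ge\rho_T(z)=r$. Hence $x\notin A_T+\operatorname{qi}K$.

Now let $f$ support $E_T$ at $x$. Then $f(k)=0$, and $c$ minimizes $f$ on $A_T$. For $t\in\beta$ we have $c+z_t(e_t-e_*)\in A_T$, so $f(e_*)\le f(e_t)$. Since $\|e_t\|\to0$ along $\beta$, we get $f(e_*)=0$. For every $t\in\Sigma$ we have $c+\frac{\varepsilon_t}2(e_*-e_t)\in A_T$, so $f(e_t)=0$. Finally, $u\le k+e_*+\sum_{t\in\Sigma}e_t$ gives $f(u)=0$, so $f=0$. Thus $x\in\operatorname{qi}E_T$, and (Q) fails.

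So $A_T\in\mathcal Q(Y)$ exactly when $T$ is well-founded. With Steps 1 and 2, this proves the theorem. □

## 5 Applications in vector optimization

Let $S$ be a nonempty set and let $F:S\rightrightarrows Y$. Consider the problem
$$\text{(VP)}\qquad\min F(x)\quad\text{subject to }x\in S.$$

**Definition 5.1** [9] Let $E$ be a convex improvement set, $\bar x\in S$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *weak $E$-efficient point* if $(\bar y-\operatorname{qi}E)\cap F(S)=\emptyset$.

We call $\mu\in K^+\setminus\{0\}$ a *multiplier* for this pair if
$$\mu(y-\bar y)\ge\sup\mu(-E)\qquad\text{for all }y\in F(S).$$
By [9, Theorem 4.2], a weak $E$-efficient point has a multiplier if $E$ satisfies (Q) and $\operatorname{cone}(F(S)-\bar y+E)$ is closed and convex. Remark 4.5 of [9] asks for a hypothesis that does not involve $\bar y$.

For convex problems with a compact image, we identify the weakest such hypothesis that serves all the improvement sets $E=e+K$, $e\notin-K$. These sets always satisfy (Q). We call (VP) *fully scalarizable* if, for each of them, every weak $E$-efficient point has a multiplier.

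**Theorem 5.1** *Let $F(S)$ be nonempty and compact, and let $D=F(S)+K$ be convex. Then (VP) is fully scalarizable if and only if $D$ satisfies (Q). In particular, for $1\le p<\infty$:*

(i) *If $Y=L^p$ over a nonatomic $\sigma$-finite measure, then (VP) is fully scalarizable if and only if $F(S)$ has a least element.*

(ii) *If $Y=l^p$ and $F(S)$ is finite dimensional, then (VP) is fully scalarizable if and only if all minimal points of $F(S)$ agree outside one finite set of coordinates.*

*Proof* The set $D$ is closed. Hence $A=\operatorname{cl}\operatorname{conv}F(S)\in\mathcal C(Y)$ satisfies $A+K=D$ and $\operatorname{Min}A=\operatorname{Min}F(S)$.

Let $E=e+K$ and $z=\bar y-e$. Weak $E$-efficiency means that $z\notin D+\operatorname{qi}K$. A multiplier is a nonzero functional $\mu$ with $\mu(z)\le\inf\mu(D)$. Since $D$ is closed and convex, one exists exactly when $z\notin\operatorname{qi}D$. So (Q) implies full scalarizability.

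Conversely, let $z\in\operatorname{qi}D\setminus(D+\operatorname{qi}K)$. If $F(S)\subset z-K$, then $A\subset z-K$, and the two infima in Lemma 4.2 coincide at $z$. This is impossible. So there are $\bar x\in S$ and $\bar y\in F(\bar x)$ with $e=\bar y-z\notin-K$. The pair $(\bar x,\bar y)$ is a weak $(e+K)$-efficient point without a multiplier.

Statement (i) follows from Corollary 4.1. Statement (ii) follows from Theorem 4.1(ii) and Example 2.1, because a finite dimensional space of finitely supported sequences has a common finite support. □

**Example 5.1** Let $Y=L^2[0,1]$, $S=[0,1]$ and $F(x)=\{xv\}$, where $v=-1$ on $[0,1/2]$ and $v=1$ on $(1/2,1]$. Put $z(t)=(t-1/2)^+$ and $E=v-z+K$. This is a closed convex improvement set satisfying (Q).

The inequality $xv\le z$ forces $x=0$, and $z\notin\operatorname{qi}K$. Hence $(1,v)$ is a weak $E$-efficient point. A multiplier would satisfy $\mu(z)\le\min\{0,\mu(v)\}$. It would then vanish on $(1/2,1]$, which gives $\mu(v)<0=\mu(z)$, a contradiction.

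Here $\operatorname{cone}(F(S)-v+E)$ is convex. So closedness cannot be dropped from [9, Theorem 4.2]. Replacing $F$ by $F-v$ shows the same for [9, Theorem 4.1].

## 6 Concluding remarks

For compactly generated improvement sets in a Banach lattice, Assumption (Q) confines all trade-offs to $\operatorname{cl}J$. In nonatomic $L^p$ it therefore allows none. In $l^p$ it allows a finite dimensional generator to have only finitely many criteria in conflict, while for general compact generators it admits no Borel description.

The proofs use both the lattice operations and norm compactness. We do not know an analogue of Theorem 4.1 for general closed cones. Nor do we have a description of the weakly compact generators satisfying (Q) in $L^p[0,1]$, a class which Example 4.1 shows to be larger.

## References

1. Chicco, M., Mignanego, F., Pusillo, L., Tijs, S.: Vector optimization problems via improvement sets. J. Optim. Theory Appl. **150**, 516–529 (2011)
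2. Gutiérrez, C., Jiménez, B., Novo, V.: Improvement sets and vector optimization. Eur. J. Oper. Res. **223**, 304–311 (2012)
3. Zhao, K.Q., Yang, X.M.: E-Benson proper efficiency in vector optimization. Optimization **64**, 739–752 (2015)
4. Borwein, J.M., Lewis, A.S.: Partially finite convex programming, part I: quasi relative interiors and duality theory. Math. Program. **57**, 15–48 (1992)
5. Limber, M.A., Goodrich, R.K.: Quasi interiors, Lagrange multipliers, and $L^p$ spectral estimation with lattice bounds. J. Optim. Theory Appl. **78**, 143–161 (1993)
6. Borwein, J.M., Goebel, R.: Notions of relative interior in Banach spaces. J. Math. Sci. **115**, 2542–2553 (2003)
7. Grad, S.M., Pop, E.L.: Vector duality for convex vector optimization problems by means of the quasi-interior of the ordering cone. Optimization **63**, 21–37 (2014)
8. Zălinescu, C.: On three open problems related to quasi relative interior. J. Convex Anal. **22**, 641–645 (2015)
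9. Xia, Y.M., Zhang, W.L., Zhao, K.Q.: Characterizations of improvement sets via quasi interior and applications in vector optimization. Optim. Lett. **10**, 769–780 (2016)
10. Gutiérrez, C.: Optimality conditions for weak solutions of vector optimization problems through quasi interiors and improvement sets. J. Nonlinear Convex Anal. (2019)
11. Mas-Colell, A.: The price equilibrium existence problem in topological vector lattices. Econometrica **54**, 1039–1053 (1986)
12. Schaefer, H.H.: Banach Lattices and Positive Operators. Springer, Berlin (1974)
13. Pedersen, G.K.: Measure theory for $C^*$ algebras. Math. Scand. **19**, 131–145 (1966)
14. Lozanovskii, G.Ya.: On some Banach lattices. Siberian Math. J. **10**, 419–431 (1969)
15. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. **8**, 457–459 (1941)
16. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
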